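\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\mainalg}{NoisyRatfit}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Rational approximation of noisy functions\\ at the minimax rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rational functions are far more accurate than polynomials near singularities, but fitting them is a nonconvex problem, and the standard algorithms are not guaranteed to average out noise. We introduce an algorithm, \mainalg, that is. It takes $N$ samples of a real function at arbitrary distinct real points, with independent subgaussian noise of level $\sigma$, and returns a rational function with no real poles. With high probability, the root-mean-square error at the sample points is at most an absolute constant times
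\[
\text{(error of the best rational function of degree $n$)}+\sigma\sqrt{n\log(eN/n)/N},
\]
for all $n$ up to a chosen bound $\bar n\le N$. The second term is minimax optimal for every set of points, and the poles of the best approximant may cluster arbitrarily. In exact arithmetic the cost is $O(N\bar n^4)$ operations, up to logarithms of the point spacing and the signal-to-noise ratio. The algorithm alternates piecewise monotone regression with a block form of the Sanathanan--Koerner iteration, and uses an upper bound on $\sigma$ to select the degree. As a consequence, a sum of $n$ arbitrary complex exponentials, sampled on a uniform grid in Gaussian white noise, can be estimated at the minimax rate in polynomially many operations. This removes the remaining logarithmic gap in a problem of Nemirovski.
\end{abstract}

\section{Introduction}

We wish to approximate a function $f:[-1,1]\to\R$ from the evaluations
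\begin{equation}\label{eq:model}
y_i=f(x_i)+\epsilon_i,\qquad -1\le x_1<\dots<x_N\le 1,
\end{equation}
where the $\epsilon_i$ are independent errors of size $\sigma$. For polynomial approximants, Matsuda and Nakatsukasa~\cite{MN} give a simple answer. Their algorithm NoisyChebtrunc interpolates at Chebyshev points and truncates at a degree $n$ chosen by Mallows' $C_p$. Its error has two parts. One is governed by the best approximation of degree $n$. The other is of order $\sigma\sqrt{n/N}$ up to logarithms, and so lies far below the noise level when $N\gg n$. Heteroskedastic noise is treated in~\cite{NZ}.

If $f$ has singularities on or near the interval, the polynomial degree must be large, and much of this noise reduction is lost. Rational functions can resolve such $f$ with few parameters~\cite{ATAP}, and the extension to rational approximation is raised in the closing discussion of~\cite{MN}. The obstacle is computational. The poles must be located from noisy data, and they typically cluster exponentially at the singularities, so they cannot be assumed to be separated.

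In this paper we show that the same two-part bound can be achieved with rational functions. Let $e_n(f)$ be the infimum of the root-mean-square error at the sample points over rational functions of degree $n$. Given the subgaussian noise level $\sigma$ and a degree bound $\bar n\le N$, our algorithm \mainalg\ computes a rational function $\hat r$ with no real poles such that, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:intro}
\frac1N\sum_{i=1}^N\bigl(\hat r(x_i)-f(x_i)\bigr)^2
\le C\min_{1\le n\le\bar n}\left\{e_n(f)^2+\sigma^2\,\frac{n\log(eN/n)+t}{N}\right\}
\end{equation}
(Theorem~\ref{thm:main}). Here $C$ is an absolute constant, and $f$ and the points are arbitrary. The noise term cannot be improved by any method, whatever its cost (Proposition~\ref{prop:lower}). The operation count is linear in $N$ and polynomial in $\bar n$, up to logarithmic factors. If $n$ is prescribed, the output has degree at most $4n$ and $\sigma$ need not be known. For Gaussian noise and $\bar n$ at most a small multiple of $N$, the degree can also be selected without knowing $\sigma$.

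Let us place the result in each of the two subjects on which it draws.
\begin{itemize}
\item In numerical analysis, rational fits are computed by the Sanathanan--Koerner (SK) iteration~\cite{SK,Hok}, vector fitting~\cite{VF}, and AAA and its refinements~\cite{AAA,ABGW}. Methods aimed at noisy data are developed in~\cite{WDT}. These algorithms often work very well, but to our knowledge none has an error bound of the form~\eqref{eq:intro}. Our fitting step is a modified SK iteration. The main new ingredient is an outer loop that makes the fit depend on the noise only through a norm much weaker than the Euclidean one (Theorem~\ref{thm:det}).

\item In statistics, the closest work concerns a sequence of length $N$ that obeys an unknown linear recurrence of order $n$. Its discrete Fourier transform is essentially a rational function of degree $n$ sampled at the roots of unity. In the 1990s Nemirovski asked for the minimax risk of this class and for a tractable estimator; see~\cite{Ost} for the history and~\cite{JN} for early progress. For well-separated undamped frequencies, total squared error $O(\sigma^2n\log N)$ is attained in~\cite{TBR}. For the whole class, the best result we know is that of Ostrovskii~\cite{Ost}, whose estimator attains
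\begin{equation}\label{eq:ost}
O\bigl(\sigma^2\,(n\log(eN)+t)\,\log^2(en)\,\log(eN/n)\bigr),
\end{equation}
against a lower bound of order $\sigma^2(n\log(eN/n)+t)$. We attain this lower bound (Theorem~\ref{thm:exp}). The earlier general estimators are convolution filters and rely on a uniform grid, whereas~\eqref{eq:intro} holds for all real points.
\end{itemize}

The bound~\eqref{eq:intro} concerns the mean square error at the sample points, while~\cite{MN} works in the uniform norm. Section~\ref{sec:between} explains why a uniform bound is impossible here, and what can be said between the points. Our results are theoretical. Operations are counted in exact real arithmetic, the constants are not optimized, and we report no experiments.

\medskip
{\it Notation}. We assume $N\ge2$ and write $\Delta=\min_i(x_{i+1}-x_i)$. A function is identified with its vector of values at the $x_i$, and $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ are the unnormalized Euclidean norm and inner product. The set $\cR_n$ consists of the quotients $p/q$ of real polynomials of degree at most $n$ with $q(x_i)\ne0$ for all $i$. We put
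\[
E_n(f)=\inf_{r\in\cR_n}\|f-r\|=\sqrt N\,e_n(f),\qquad
\psi(s)=\begin{cases}s\log(eN/s),&0<s\le N,\\ N,&s>N.\end{cases}
\]
The function $\psi$ is nondecreasing, and $\psi(as)\le a\psi(s)$ for $a\ge1$. Matrices and coefficient vectors are in boldface, and $T_j$ is the $j$th Chebyshev polynomial. The letters $C$ and $c$ stand for positive absolute constants that may change from line to line.

\subsection{Motivation and illustration}

Take $f(x)=|x|$ at $N$ Chebyshev points, with $\sigma>0$ fixed. The Chebyshev coefficients decay like $j^{-2}$, so truncation at degree $n$ leaves a root-mean-square error of order $n^{-3/2}$. Balancing this against $\sigma\sqrt{n/N}$ gives the rate $N^{-3/8}$. The best rational approximation of degree $n$ has uniform error $O(e^{-\pi\sqrt n})$~\cite{Stahl}. With $\bar n=\lceil\log^2N\rceil$, the bound~\eqref{eq:intro} therefore gives the rate $N^{-1/2}\log^{3/2}N$, at a cost of $N$ times a power of $\log N$. The algorithm is told neither the location nor the type of the singularity.

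It is natural to try to reach~\eqref{eq:intro} by solving the rational least-squares problem approximately. However, the optimal residual is itself about $\sigma\sqrt N$. A fit whose residual is within a factor $2$ of optimal may thus be wrong by about $\sigma$ at every point. The noise has to be reduced before the rational fit is made.

For this we use a crude property of rational functions: one of degree $n$ has $O(n)$ monotone pieces, wherever its poles are. Piecewise monotone least-squares problems can be solved globally, and piecewise monotone vectors of unit norm have inner product only $w\approx\sigma\sqrt{\psi(n)}$ with the noise. Used once, such a regression is too inaccurate, since even monotone regression converges only at the rate $N^{-1/3}$~\cite{Zhang}. Its error, however, shrinks with the signal: on a signal of norm $\delta$ it is $O(w+\sqrt{w\delta})$.

We therefore apply it to the \emph{residual} of the current rational approximant, add the correction, and fit a rational function again. When $f$ is rational, the new error is also rational, and so it again has few monotone pieces. Repetition drives $\delta$ down to the fixed point of $\delta\mapsto C(w+\sqrt{w\delta})$, which is $O(w)$.

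\section{Algorithm}

We describe the rational fit, the monotone fit and the degree selection in turn, and then assemble them.

\subsection{Weighted least-squares with a block of denominators}\label{sec:sk}

Let $g\in\R^N$, $n\ge1$ and $d=2n+1$. Assume for now that $N>d$. The SK iteration~\cite{SK} minimizes $\sum_i\omega_i(g_iq(x_i)-p(x_i))^2$, where $1/\omega_i$ is the square of the previous denominator at $x_i$. We replace this square by a sum of $d$ squares. The weight is then a Christoffel function, as in optimal weighted least squares~\cite{CM} and in Tyler's iteration~\cite{Tyler}.

Write $\bm t(x)=[T_0(x),\dots,T_{2n}(x)]^T$ and $q_{\bm a}(x)=\bm a^T\bm t(x)$. Let $\bm T\in\R^{N\times d}$ have rows $\bm t(x_i)^T$, and let $\bm G=\operatorname{diag}(g_i)$. For a positive definite $\bm H\in\R^{d\times d}$, put
\[
\omega_i=\frac1{\bm t(x_i)^T\bm H^{-1}\bm t(x_i)},\qquad \bm W=\operatorname{diag}(\omega_i),
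\]
\[
\bm P=(\bm T^T\bm W\bm T)^{-1}\bm T^T\bm W\bm G\bm T,\qquad
\bm L=(\bm G\bm T-\bm T\bm P)^T\bm W(\bm G\bm T-\bm T\bm P).
\]
These matrices solve the weighted problem for all denominators at once:
\begin{equation}\label{eq:L}
\bm a^T\bm L\bm a=\min_{\deg p\le 2n}\sum_{i=1}^N\omega_i\bigl(g_iq_{\bm a}(x_i)-p(x_i)\bigr)^2,
\end{equation}
with minimizer $p=q_{\bm P\bm a}$. Finally, define
\[
r_{\bm H}(x)=\frac{\bm t(x)^T\bm P\bm H^{-1}\bm t(x)}{\bm t(x)^T\bm H^{-1}\bm t(x)},\qquad \ell=\tr(\bm H^{-1}\bm L).
\]
The function $r_{\bm H}$ has degree at most $4n$, and its denominator is positive on $\R$.

\begin{lemma}\label{lem:sk}
Let $\Lambda=d(2/\Delta)^{2n}$ and $K=8Nd\Lambda^4\|g\|^2$. For every positive definite $\bm H$ the following hold.
\begin{enumerate}
\item[(a)] $\|g-r_{\bm H}\|^2\le\ell$.
\item[(b)] Let $r=p_*/q_*\in\cR_n$. Let the columns of $\bm U\in\R^{d\times(n+1)}$ be an orthonormal basis for the coefficient vectors of $\{q_*s:\deg s\le n\}$. Then
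\[
\tr\bigl((\bm U^T\bm H\bm U)^{-1}\bm U^T\bm L\bm U\bigr)\le\|g-r\|^2 .
\]
\item[(c)] $\lambda_{\max}(\bm L)\le K\lambda_{\min}(\bm H)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bm a_1,\dots,\bm a_d$ be any basis that is orthonormal for the inner product defined by $\bm H$, so that $\bm H^{-1}=\sum_l\bm a_l\bm a_l^T$. Put $q_l=q_{\bm a_l}$ and $p_l=q_{\bm P\bm a_l}$. Then
\[
\omega_i\sum_{l=1}^dq_l(x_i)^2=1,\qquad r_{\bm H}=\frac{\sum_lp_lq_l}{\sum_lq_l^2}.
\]

(a) We have $g_i-r_{\bm H}(x_i)=\omega_i\sum_lq_l(x_i)(g_iq_l(x_i)-p_l(x_i))$. By Cauchy--Schwarz, its square is at most $\omega_i\sum_l(g_iq_l(x_i)-p_l(x_i))^2$. Summing over $i$ gives $\sum_l\bm a_l^T\bm L\bm a_l=\ell$.

(b) Choose the basis so that $\bm a_1,\dots,\bm a_{n+1}$ span the range of $\bm U$. The trace then equals $\sum_{l\le n+1}\bm a_l^T\bm L\bm a_l$. For $l\le n+1$ the product $rq_l$ is a polynomial of degree at most $2n$, so it can be used as $p$ in~\eqref{eq:L}. Hence the trace is at most
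\[
\sum_i(g_i-r(x_i))^2\,\omega_i\sum_{l\le n+1}q_l(x_i)^2\le\|g-r\|^2 .
\]

(c) By Lagrange's formula, interpolation at any $d$ of the sample points has Lebesgue constant at most $\Lambda$ on $[-1,1]$. Let $\bm b$ be a unit eigenvector of $\bm H$ for $\lambda=\lambda_{\min}(\bm H)$, so that $1/\omega_i\ge q_{\bm b}(x_i)^2/\lambda$. Orthogonality of the Chebyshev polynomials gives $\max_{[-1,1]}|q_{\bm b}|\ge1/\sqrt2$. Consequently fewer than $d$ sample points satisfy $|q_{\bm b}(x_i)|<1/(\sqrt2\Lambda)$. Choose a set $I$ of $d$ indices containing all of them. Then $\omega_i\le2\Lambda^2\lambda$ for $i\notin I$.

For a unit vector $\bm a$ we have $|q_{\bm a}|\le\sqrt d$ on $[-1,1]$. In~\eqref{eq:L}, let $p$ interpolate the values $g_iq_{\bm a}(x_i)$ for $i\in I$. The residual vanishes on $I$, and elsewhere it has modulus at most $(1+\Lambda)\sqrt d\,\|g\|\le2\Lambda\sqrt d\,\|g\|$. Thus $\bm a^T\bm L\bm a\le N\cdot2\Lambda^2\lambda\cdot4\Lambda^2d\|g\|^2=K\lambda$.
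\end{proof}

Given a tolerance $\eta>0$, we define the routine $\mathrm{BlockSK}(g,n,\eta)$ by the iteration
\begin{equation}\label{eq:update}
\bm H_0=\bm I,\qquad \bm H_{j+1}=\bm H_j+\bm L_j/\ell_j,\qquad 0\le j<M:=\bigl\lceil6d\log(2+2dK/\eta^2)\bigr\rceil,
\end{equation}
where $\bm L_j$ and $\ell_j$ are formed from $\bm H_j$. The routine stops early if $\ell_j\le\eta^2$. It returns the function $r_{\bm H_j}$ with the smallest $\ell_j$. Each step costs $O(Nn^2)$ operations. If $N\le d$, it returns the interpolating polynomial of $g$ instead.

\begin{lemma}\label{lem:fit}
The output $\tilde r$ of $\mathrm{BlockSK}(g,n,\eta)$ lies in $\cR_{4n}$, has no real poles, and satisfies
$\|g-\tilde r\|\le\max\{2E_n(g),\eta\}$.
\end{lemma}

\begin{proof}
The case $N\le d$ is trivial. Otherwise we follow the growth of determinants, a device familiar from the computation of optimal designs~\cite{Wynn}. Fix $r\in\cR_n$, and suppose that $\ell_j>\max\{4\|g-r\|^2,\eta^2\}$ for all $j<M$. For positive semidefinite $\bm A$ we have
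\[
1+\tr\bm A\le\det(\bm I+\bm A)\le e^{\tr\bm A}.
\]
The first inequality gives $\det\bm H_{j+1}\ge2\det\bm H_j$, and hence $\lambda_{\max}(\bm H_M)\ge2^{M/d}$. The second, together with Lemma~\ref{lem:sk}(b), gives
$\det(\bm U^T\bm H_{j+1}\bm U)\le e^{1/4}\det(\bm U^T\bm H_j\bm U)$. Since $\bm U^T\bm H_0\bm U=\bm I$,
\[
\lambda_{\min}(\bm H_j)\le\det(\bm U^T\bm H_j\bm U)^{1/(n+1)}\le e^{j/(4n+4)}\le e^{j/(2d)}.
\]
Now~\eqref{eq:update} and Lemma~\ref{lem:sk}(c) yield
\[
2^{M/d}\le\lambda_{\max}(\bm H_M)\le1+\frac K{\eta^2}\sum_{j<M}e^{j/(2d)}\le\Bigl(1+\frac{2dK}{\eta^2}\Bigr)e^{M/(2d)}.
\]
As $\log2-1/2>1/6$, this contradicts the choice of $M$. Hence $\min_j\ell_j\le\max\{4\|g-r\|^2,\eta^2\}$. We apply Lemma~\ref{lem:sk}(a) and take the infimum over $r$.
\end{proof}

\subsection{Piecewise monotone regression}

Let $\cM_k$ be the set of $u\in\R^N$ for which $\{1,\dots,N\}$ can be split into at most $k$ intervals, on each of which $u$ is nondecreasing or nonincreasing. It is a closed set, invariant under multiplication by real scalars.

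\begin{lemma}\label{lem:pieces}
$\cR_m\subset\cM_{3m}$ for every $m\ge1$.
\end{lemma}

\begin{proof}
If $p/q$ is not constant, then $p'q-pq'$ is a nonzero polynomial of degree at most $2m-2$. Its real zeros and those of $q$ cut $\R$ into at most $3m-1$ intervals, on each of which $p/q$ is monotone. A sample point lying at a cut is not a pole, and can be assigned to either side.
\end{proof}

Best approximation from piecewise monotone sequences by dynamic programming is due to Demetriou and Powell~\cite{DP}. Allowing twice as many pieces makes the cost nearly linear in $N$.

\begin{lemma}\label{lem:mono}
Given $v\in\R^N$ and $k\ge1$, one can compute in $O(kN\log N)$ operations a vector $h=\mathrm{MonoFit}(v,k)$ such that
\[
h\in\cM_{2k},\qquad \|v-h\|\le\|v-u\|\quad\text{for all }u\in\cM_k .
\]
\end{lemma}

\begin{proof}
Call an interval of indices \emph{admissible} if it is an initial or final segment of a dyadic block $\{a2^j+1,\dots,(a+1)2^j\}\cap\{1,\dots,N\}$, where $0\le j\le\lceil\log_2N\rceil$. There are $O(N\log N)$ admissible intervals. Every interval is a disjoint union of at most two of them, as one sees by cutting it between the two children of the smallest dyadic block that contains it.

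The least-squares errors of the monotone fits to all initial segments of a sequence can be computed in time linear in its length~\cite{Stout}. Apply this to each dyadic block, from both ends and for both directions of monotonicity. This gives the optimal squared error $\gamma(a,b)$ on every admissible interval $[a,b]$ in $O(N\log N)$ operations. Let $F(l,b)$ be the optimal squared error on $[1,b]$ with at most $l$ admissible monotone pieces. Then $F(l,0)=0$, $F(0,b)=\infty$ for $b\ge1$, and
\[
F(l,b)=\min_{[a,b]\text{ admissible}}\{F(l-1,a-1)+\gamma(a,b)\}.
\]
We compute $F(2k,N)$ and recover the corresponding fit $h$ by backtracking. Every $u\in\cM_k$ is among the competitors.
\end{proof}

\subsection{Degree selection}

Given $1\le\bar n\le N$, let $\mathcal D$ consist of $\bar n$ and the numbers $1,2,4,\dots$ below $\bar n$. We compute a candidate $\hat r_n$ for each $n\in\mathcal D$ and minimize
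\begin{equation}\label{eq:crit}
\operatorname{crit}(n)=\|y-\hat r_n\|^2+4A\hat\sigma^2\psi(n),\qquad A=1500,
\end{equation}
where $\hat\sigma$ is an upper bound for the noise level. This is Mallows' $C_p$~\cite{Mallows} with the dimension $n$ replaced by a multiple of $n\log(eN/n)$, the form of penalty that Birg\'e and Massart~\cite{BM} use for variable selection. The logarithm pays for the freedom to place the poles. The value of $A$ is simply one for which our proof works.

\subsection{Algorithm \mainalg}

The complete method is Algorithm~\ref{alg:main}. Ties are broken by any fixed rule.

\begin{algorithm}[ht]
\caption{\mainalg: rational approximation from noisy samples.}\label{alg:main}
\begin{algorithmic}[1]
\Require Data $(x_i,y_i)_{i=1}^N$, degree bound $\bar n$, noise bound $\hat\sigma$, tolerance $\eta>0$.
\Ensure A rational function $\hat r$ with no real poles.
\State $J\gets\lceil\log_2(2+\|y\|/\eta)\rceil$.
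\For{$n\in\mathcal D$}
\State $r_0\gets0$.
\For{$j=0,\dots,J-1$}
\State $h_j\gets\mathrm{MonoFit}(y-r_j,\,15n)$. \Comment{denoise the residual}
\State $r_{j+1}\gets\mathrm{BlockSK}(r_j+h_j,\,n,\,\eta)$. \Comment{return to degree $4n$}
\EndFor
\State $\hat r_n\gets r_J$.
\EndFor
\State Choose $\nu\in\mathcal D$ minimizing~\eqref{eq:crit}, and output $\hat r=\hat r_\nu$.
\end{algorithmic}
\end{algorithm}

Lines 3--8 define $\hat r_n$ for any integer $n\ge1$, and they do not involve $\hat\sigma$. When $\sigma$ is known, one can take $\hat\sigma=\eta=\sigma$.

\paragraph{Comparison: \mainalg\ vs.\ approximate projection methods}
The outer loop follows a pattern introduced by Hegde, Indyk and Schmidt~\cite{HIS} for structured sparse recovery. There, one approximate projection extracts signal from the residual, and a second returns the iterate to the model. Their models are unions of coordinate subspaces. Here the first step uses the much larger class $\cM_k$, whose differences fill all of $\R^N$. This is the source of the term $\sqrt{w\delta}$ in the next section.

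\section{Deterministic error analysis}

For $k\ge1$ define
\[
\|v\|_{(k)}=\max\{\ip vu:\ u\in\cM_k,\ \|u\|\le1\}.
\]
This is a norm. It is nondecreasing in $k$ and at most $\|v\|$, and for random noise it is much smaller than $\|v\|$ when $k\ll N$. The next theorem makes no assumption on the data.

\begin{theorem}\label{thm:det}
For every $y\in\R^N$, $n\ge1$ and $\eta>0$, the function $\hat r_n$ lies in $\cR_{4n}$, has no real poles, and satisfies
\begin{equation}\label{eq:det}
\|\hat r_n-r\|\le48\,\|y-r\|_{(30n)}+3\eta\qquad\text{for all }r\in\cR_n .
\end{equation}
It is computed in $O(Nn^4B^2)$ arithmetic operations, where
\[
B=\log(4/\Delta)+\log(2+\|y\|/\eta).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:fit}, each $r_j$ lies in $\cR_{4n}$ and has no real poles. Fix $r\in\cR_n$, and put
\[
\xi=y-r,\qquad w=\|\xi\|_{(30n)},\qquad u_j=r-r_j,\qquad\delta_j=\|u_j\|,\qquad a_j=\|h_j-u_j\|.
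\]
Since $u_j\in\cR_{5n}\subset\cM_{15n}$ and $y-r_j=u_j+\xi$, Lemma~\ref{lem:mono} gives $\|u_j+\xi-h_j\|\le\|\xi\|$. Both $h_j$ and $u_j$ lie in $\cM_{30n}$. Expanding the square, we obtain
\[
a_j^2\le2\ip{\xi}{h_j}-2\ip{\xi}{u_j}\le2w(\|h_j\|+\delta_j)\le2wa_j+4w\delta_j ,
\]
and therefore
\begin{equation}\label{eq:a}
a_j\le2w+2\sqrt{w\delta_j}.
\end{equation}
The vector $r_j+h_j$ is at distance $a_j$ from $r$, so $E_n(r_j+h_j)\le a_j$. By Lemma~\ref{lem:fit}, it is at distance at most $2a_j+\eta$ from $r_{j+1}$. Using $6\sqrt{w\delta_j}\le\delta_j/2+18w$, we get
\[
\delta_{j+1}\le3a_j+\eta\le\tfrac12\delta_j+24w+\eta .
\]
Moreover $\|r\|^2=\ip yr-\ip{\xi}{r}\le(\|y\|+w)\|r\|$, so $\delta_0\le\|y\|+w$. Induction now shows that
\begin{equation}\label{eq:delta}
\delta_j\le2^{-j}\|y\|+48w+2\eta ,
\end{equation}
and $j=J$ gives~\eqref{eq:det}.

To bound the cost, take $r=0$ in~\eqref{eq:a} and~\eqref{eq:delta}. This shows that every input to BlockSK has norm at most $C(\|y\|+\eta)$. Since $N\le4/\Delta$, the number of steps in~\eqref{eq:update} is $M=O(n^2B)$. One call of BlockSK thus costs $O(Nn^4B)$, one call of MonoFit costs $O(NnB)$, and there are $J=O(B)$ calls of each.
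\end{proof}

Summing over $n\in\mathcal D$, we see that Algorithm~\ref{alg:main} costs $O(N\bar n^4B^2)$ operations. For Chebyshev or equispaced points, $\log(4/\Delta)=O(\log N)$.

In the model~\eqref{eq:model} we have $\|y-r\|_{(30n)}\le\|f-r\|+\|\epsilon\|_{(30n)}$. Hence Theorem~\ref{thm:det} separates the approximation error from the noise:
\begin{equation}\label{eq:split}
\|\hat r_n-f\|\le49E_n(f)+48\|\epsilon\|_{(30n)}+3\eta .
\end{equation}

\section{Concentration and minimax optimality}

From now on the $\epsilon_i$ are independent, have mean zero, and are subgaussian with parameter $\sigma>0$, that is,
\begin{equation}\label{eq:subg}
\mathbb E\,e^{\lambda\epsilon_i}\le e^{\sigma^2\lambda^2/2}\qquad\text{for all }\lambda\in\R .
\end{equation}

\subsection{Fixed degree}

For Gaussian noise, the squared norm of the projection onto the monotone sequences of length $L$ has mean of order $\sigma^2\log(eL)$~\cite{ALMT}. Bounds of this kind are standard in shape-constrained regression; see~\cite{Minami} for piecewise monotone signals. We give a direct proof of the version we need.

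\begin{lemma}\label{lem:noise}
For all $k\ge1$ and $t>0$,
\[
\mathbb P\left[\|\epsilon\|_{(k)}^2>\sigma^2\bigl(24\psi(2k)+8t\bigr)\right]\le e^{-t}.
\]
\end{lemma}

\begin{proof}
Let $\kappa=\min\{2k,N\}$. A \emph{configuration} is a partition of $\{1,\dots,N\}$ into $\kappa$ intervals, each with an orientation. There are at most $2^\kappa\binom N\kappa\le(2eN/\kappa)^\kappa$ configurations. Let $u\in\cM_k$. Cut its monotone pieces where they change sign, and subdivide further if necessary. This gives a configuration such that, on each interval, $u$ has one sign and $|u|$ is nonincreasing in the chosen orientation.

Number the indices of an interval $1,\dots,L$ along its orientation, and divide them into the blocks $[2^j,2^{j+1})\cap[1,L]$. By concavity of the logarithm, a configuration has at most $\kappa\log_2(2N/\kappa)$ blocks in total. For a block $I$, let $Z_I$ be $|I|^{-1/2}$ times the largest modulus of a sum of the $\epsilon_i$ over an initial segment of $I$. Let $u_I^*$ be the first value of $|u|$ on $I$. Summation by parts gives
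\[
\Bigl|\sum_{i\in I}\epsilon_iu_i\Bigr|\le u_I^*\,|I|^{1/2}Z_I .
\]
In the local numbering, $2^ju_{2^j}^2\le2\sum_{2^{j-1}<i\le2^j}u_i^2$ for every $j\ge0$ with $2^j\le L$. Hence $\sum_I|I|(u_I^*)^2\le2\|u\|^2$, and Cauchy--Schwarz yields
\begin{equation}\label{eq:blocks}
\|\epsilon\|_{(k)}^2\le2\max_{\text{configurations}}\ \sum_IZ_I^2 .
\end{equation}

Doob's maximal inequality and~\eqref{eq:subg} give $\mathbb P[Z_I>z]\le2e^{-z^2/(2\sigma^2)}$. Therefore
\[
\mathbb E\,e^{Z_I^2/(4\sigma^2)}\le1+\int_1^\infty\min\{1,2s^{-2}\}\,ds=2^{3/2}.
\]
The blocks of one configuration are disjoint, so their variables $Z_I$ are independent. Summing over configurations in~\eqref{eq:blocks}, and using $2^{5/2}<e^2$, we find
\[
\mathbb E\,e^{\|\epsilon\|_{(k)}^2/(8\sigma^2)}\le\Bigl(\frac{2eN}\kappa\Bigr)^{\kappa}\Bigl(\frac{2N}\kappa\Bigr)^{3\kappa/2}\le\Bigl(\frac{eN}\kappa\Bigr)^{3\kappa}=e^{3\psi(2k)}.
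\]
The claim follows from Markov's inequality.
\end{proof}

Together with~\eqref{eq:split}, this gives a bound with explicit constants.

\begin{corollary}\label{cor:fixed}
For every $f$, $n\ge1$ and $t>0$, with probability at least $1-e^{-t}$,
\[
\|\hat r_n-f\|\le49E_n(f)+48\sigma\sqrt{24\psi(60n)+8t}+3\eta .
\]
\end{corollary}

\subsection{Selected degree}

We can now prove the main theorem, which accounts for the data-driven choice of degree. Taking $\hat\sigma=\eta=\sigma$ and dividing by $N$ gives~\eqref{eq:intro}.

\begin{theorem}\label{thm:main}
In the model~\eqref{eq:model}, let $f$ and the sample points be arbitrary, and let the errors be independent and satisfy~\eqref{eq:subg}. Run Algorithm~\ref{alg:main} with $1\le\bar n\le N$, $\hat\sigma\ge\sigma$ and $\eta>0$. It uses $O(N\bar n^4B^2)$ arithmetic operations, and its output $\hat r$ has degree at most $4\nu$ and no real poles. For every $t>0$, with probability at least $1-e^{-t}$,
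\begin{equation}\label{eq:main}
\|\hat r-f\|^2+\hat\sigma^2\psi(\nu)\le C\Bigl(\min_{1\le n\le\bar n}\bigl\{E_n(f)^2+\hat\sigma^2\psi(n)\bigr\}+\sigma^2t+\eta^2\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Only~\eqref{eq:main} remains to be proved. For each $n\in\mathcal D$, apply Lemma~\ref{lem:noise} with $k=30n$ and with $t+n$ in place of $t$. We have $24\psi(60n)+8n\le A\psi(n)$ and $\sum_{n\ge1}e^{-n}<1$. So with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:event}
\|\epsilon\|_{(30n)}^2\le\sigma^2\bigl(A\psi(n)+8t\bigr)\qquad\text{for all }n\in\mathcal D .
\end{equation}
The rest of the argument is deterministic on this event.

Fix $n\in\mathcal D$, and put $a=\|\hat r_\nu-f\|$ and $b=\|\hat r_n-f\|$. The inequality $\operatorname{crit}(\nu)\le\operatorname{crit}(n)$ reads
\[
a^2+4A\hat\sigma^2\psi(\nu)\le b^2+4A\hat\sigma^2\psi(n)+2\ip{\epsilon}{\hat r_\nu-\hat r_n}.
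\]
With $m=\max\{\nu,n\}$ we have $\hat r_\nu-\hat r_n\in\cR_{8m}\subset\cM_{30m}$. Set $V=\sigma^2(A\psi(\nu)+A\psi(n)+8t)$. By~\eqref{eq:event},
\[
2\ip{\epsilon}{\hat r_\nu-\hat r_n}\le2\sqrt V(a+b)\le\tfrac12a^2+b^2+3V .
\]
Since $\hat\sigma\ge\sigma$, it follows that
\[
\tfrac12a^2+A\hat\sigma^2\psi(\nu)\le2b^2+7A\hat\sigma^2\psi(n)+24\sigma^2t .
\]
By~\eqref{eq:split} and~\eqref{eq:event}, $b^2\le C(E_n(f)^2+\sigma^2\psi(n)+\sigma^2t+\eta^2)$. This proves~\eqref{eq:main} with the minimum restricted to $\mathcal D$. Finally, for any $n\le\bar n$ there is $n'\in\mathcal D$ with $n\le n'\le2n$, and then $E_{n'}(f)\le E_n(f)$ and $\psi(n')\le2\psi(n)$.
\end{proof}

The term $\hat\sigma^2\psi(\nu)$ on the left of~\eqref{eq:main} controls the degree of the output as well as its error.

As in~\cite{MN}, an unknown noise level can be estimated from the residual of the largest model.

\begin{theorem}\label{thm:unknown}
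There is an absolute constant $c_0>0$ with the following property. Suppose that the $\epsilon_i$ are independent $\mathcal N(0,\sigma^2)$ variables and that $1\le\bar n\le c_0N$. Use $\hat\sigma^2=2\|y-\hat r_{\bar n}\|^2/N$ in~\eqref{eq:crit}. Then for every $t>0$, with probability at least $1-e^{-t}-Ce^{-cN}$, the bound~\eqref{eq:main} holds with $\sigma$ in place of $\hat\sigma$ on both sides.
\end{theorem}

\begin{proof}
Let $f_0$ be a point nearest to $f$ in the closure of $\cR_{4\bar n}$ in $\R^N$. Let $Z=\ip{\epsilon}{f-f_0}/\|f-f_0\|$, with $Z=0$ if $f=f_0$. For $r\in\cR_{4\bar n}$ we have $\|f-f_0\|\le\|f-r\|$, $\|f_0-r\|\le2\|f-r\|$ and $f_0-r\in\cM_{24\bar n}$. Hence
\[
|\ip{\epsilon}{f-r}|\le S\|f-r\|,\qquad S:=|Z|+2\|\epsilon\|_{(24\bar n)},
\]
and so $\|y-r\|^2\ge\|\epsilon\|^2-S^2$. Now use Lemma~\ref{lem:noise} and the usual Gaussian and chi-squared tail bounds. If $c_0$ is small enough, then outside an event of probability $Ce^{-cN}$,
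\[
S^2\le\tfrac14N\sigma^2,\qquad\tfrac34N\sigma^2\le\|\epsilon\|^2\le2N\sigma^2 .
\]
Taking $r=\hat r_{\bar n}$ gives $\hat\sigma\ge\sigma$. Thus~\eqref{eq:main} holds whenever~\eqref{eq:event} also does. Moreover, \eqref{eq:split} gives $N\hat\sigma^2\le C(N\sigma^2+E_{\bar n}(f)^2+\eta^2)$. Since $\psi(n)\le N$, we conclude that $\hat\sigma^2\psi(n)\le C(\sigma^2\psi(n)+E_n(f)^2+\eta^2)$ for all $n\le\bar n$.
\end{proof}

\subsection{Lower bound}

For polynomials of degree $n$, least squares has expected squared error $\sigma^2(n+1)$. The additional logarithm for rational functions cannot be avoided.

\begin{proposition}\label{prop:lower}
Let the $\epsilon_i$ be independent $\mathcal N(0,\sigma^2)$ variables. For all sample points, all $1\le n\le N$ and every estimator $\hat f$,
\[
\sup_{f\in\cR_n}\mathbb E\|\hat f-f\|^2\ge c\,\sigma^2n\log(eN/n).
\]
The same holds for the supremum over those $f\in\cR_{2n}$ that have no real poles.
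\end{proposition}

\begin{proof}
Let $v\in\R^N$ have at most $n$ nonzero entries. As $\tau\downarrow0$, the values at the sample points of both
\begin{equation}\label{eq:spikes}
\sum_{i:\,v_i\ne0}\frac{v_i\tau}{x-x_i+\tau}\qquad\text{and}\qquad\sum_{i:\,v_i\ne0}\frac{v_i\tau^2}{(x-x_i)^2+\tau^2}
\end{equation}
tend to $v$. By Fatou's lemma, the risk of $\hat f$ is lower semicontinuous in the mean vector. Each supremum is therefore at least the minimax risk for a Gaussian mean in $\R^N$ with at most $n$ nonzero entries. That risk is known to be at least $c\sigma^2n\log(eN/n)$~\cite{BM}.
\end{proof}

Integrating the tail bound in Corollary~\ref{cor:fixed}, with $\eta=\sigma$, shows that $\hat r_n$ attains this lower bound on $\cR_n$ up to an absolute constant.

\section{Consequences}

\subsection{Error between the sample points}\label{sec:between}

Under Gaussian noise, no test reliably distinguishes $f=0$ from a single narrow spike~\eqref{eq:spikes} of height $\sigma$. So even on the functions in $\cR_2$ without real poles, every method has worst-case expected uniform error at least $c\sigma$, however large $N$ is. The mean square bound, on the other hand, extends to most of the interval.

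Suppose that $x_1=-1$ and $x_N=1$. Let $\mu$ be a probability measure without atoms that gives mass $1/(N-1)$ to each gap $[x_i,x_{i+1}]$. The main examples are the arcsine measure for Chebyshev points and the uniform measure for equispaced points.

\begin{proposition}\label{prop:between}
Let $f$ be continuous. Let $r\in\cR_n$ and $\hat r\in\cR_m$ have no poles on $[-1,1]$. There is a union $\Omega$ of gaps with $\mu(\Omega)\ge1-2(n+m)/(N-1)$ such that
\[
\|\hat r-f\|_{L^2(\Omega,\mu)}\le\frac{2\|\hat r-f\|}{\sqrt N}+3\max_{[-1,1]}|f-r| .
\]
\end{proposition}

\begin{proof}
The function $u=\hat r-r$ is monotone on all but at most $2(n+m)$ gaps. Let $\Omega$ be the union of the gaps where it is monotone. On each of them $u^2\le u(x_i)^2+u(x_{i+1})^2$, so
$\int_\Omega u^2\,d\mu\le2\|u\|^2/(N-1)\le4\|u\|^2/N$.
Now use $\|u\|\le\|\hat r-f\|+\sqrt N\max|f-r|$ and the triangle inequality.
\end{proof}

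At Chebyshev points one can cover the whole interval by passing to a polynomial. Let $\mathcal I$ denote interpolation at these points, and let $\mu$ be the arcsine measure. Discrete orthogonality gives $\|\mathcal Iu\|_{L^2(\mu)}^2\le\|u\|^2/(N-1)$ for every $u$. Hence
\[
\|\mathcal I\hat r-f\|_{L^2(\mu)}\le\frac{\|\hat r-f\|}{\sqrt{N-1}}+\|f-\mathcal If\|_{L^2(\mu)},
\]
where the last term is the error of noiseless interpolation.

\subsection{Sums of exponentials}

Let $\mathcal X_n$ be the set of $s=(s_0,\dots,s_{N-1})\in\mathbb C^N$ that satisfy a recurrence
\begin{equation}\label{eq:rec}
a_0s_l+a_1s_{l-1}+\dots+a_ns_{l-n}=0\qquad(n\le l<N)
\end{equation}
with complex coefficients that are not all zero. It contains every sum $s_l=\sum_{k=1}^nc_k\zeta_k^l$ with $\zeta_k\in\mathbb C\setminus\{0\}$, as well as the exponential polynomials that arise when the $\zeta_k$ coalesce.

\begin{theorem}\label{thm:exp}
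Let $s\in\mathbb C^N$ be arbitrary. Suppose that we observe $y=s+\epsilon$, where the $\epsilon_l$ are independent circular complex Gaussian variables with mean zero and known variance $\sigma^2$. Given $1\le\bar n\le N$, one can compute an estimate $\hat s$ in $O(N\bar n^4\log^2(N+\|y\|/\sigma))$ arithmetic operations such that, for every $t>0$, with probability at least $1-e^{-t}$,
\[
\|\hat s-s\|^2\le C\min_{1\le n\le\bar n}\Bigl\{\operatorname{dist}(s,\mathcal X_n)^2+\sigma^2\bigl(n\log(eN/n)+t\bigr)\Bigr\}.
\]
\end{theorem}

\begin{proof}
For $j=1,\dots,N$ put
\[
x_j=-\frac1N\cot\frac{(2j-1)\pi}{2N},\qquad
z_j=e^{2\pi\mathrm i(j-1)/N}=e^{-\pi\mathrm i/N}\,\frac{Nx_j-\mathrm i}{Nx_j+\mathrm i}.
\]
The $x_j$ are increasing, lie in $[-1,1]$, and have spacing $\Delta\ge\pi/N^2$. The transform $(\mathcal Fv)_j=N^{-1/2}\sum_lv_lz_j^l$ is unitary. The real and imaginary parts of $\mathcal F\epsilon$ therefore have independent $\mathcal N(0,\sigma^2/2)$ entries. Apply Algorithm~\ref{alg:main} to $\operatorname{Re}\mathcal Fy$ and to $\operatorname{Im}\mathcal Fy$ at the points $x_j$, with degree bound $\min\{3\bar n,N\}$ and $\hat\sigma=\eta=\sigma$. Combine the two outputs into a complex vector, and let $\hat s$ be its inverse transform.

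We claim that for $v\in\mathcal X_n$ and $m=\min\{3n,N\}$,
\begin{equation}\label{eq:claim}
E_m(\operatorname{Re}\mathcal Fv)=E_m(\operatorname{Im}\mathcal Fv)=0 .
\end{equation}
If $m=N$ this follows by polynomial interpolation, so let $3n<N$. Write $a(z)=\sum_ka_kz^k$ for the polynomial of the recurrence~\eqref{eq:rec} satisfied by $v$. The product $a(z)\sum_lv_lz^l$ contains only powers $z^l$ with $l<n$ or $N\le l<N+n$. At the $N$th roots of unity it thus agrees with a polynomial of degree less than $n$.

After the M\"obius change of variable above, we obtain complex polynomials $p$ and $q\not\equiv0$ of degree at most $n$ with $q(x_j)(\mathcal Fv)_j=p(x_j)$ for all $j$. For real $x$ and $\tau>0$, consider
\[
\frac{p(x)\overline{q(x)}}{|q(x)|^2+\tau}.
\]
Its real and imaginary parts lie in $\cR_{2n}$. As $\tau\downarrow0$ its value at $x_j$ tends to $(\mathcal Fv)_j$, except possibly at the at most $n$ points where $q(x_j)=0$, and there its value is $0$. We supply the missing values with the first sum in~\eqref{eq:spikes}, which raises the degree by at most $n$. This proves~\eqref{eq:claim}.

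It follows that $E_m(\operatorname{Re}\mathcal Fs)^2+E_m(\operatorname{Im}\mathcal Fs)^2\le\operatorname{dist}(s,\mathcal X_n)^2$. Apply Theorem~\ref{thm:main} to each part with $t+\log2$ in place of $t$, and use $\psi(m)\le3\psi(n)$ and $\psi(n)\ge1$. The two transforms cost $O(N\log N)$ operations.
\end{proof}

For $s\in\mathcal X_n$ the squared error is $O(\sigma^2(n\log(eN/n)+t))$. This improves on~\eqref{eq:ost}, and it matches the lower bound~\cite[eq.~(6)]{Ost} that holds already for $n$ frequencies on the Fourier grid. Up to an absolute constant, then, arbitrary complex frequencies are no harder to denoise than frequencies on a grid, and the optimal rate is attained tractably. Note that $\hat s$ need not itself belong to $\mathcal X_n$.

\section{Discussion}

The first task left open is practical. Our constants are large, the penalty in~\eqref{eq:crit} would need calibration, and we have not analyzed rounding errors. The matrices $\bm H_j$ must become ill-conditioned when poles cluster, so an implementation would presumably use an adaptive basis, as in~\cite{Hok}. The error bound in Theorem~\ref{thm:det} uses BlockSK only through Lemma~\ref{lem:fit}. Any faster routine with the same guarantee could take its place, and it would be interesting to see how AAA or vector fitting behaves inside the same loop.

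Our approximants have degree up to $4n$ when competing with degree $n$. We have not shown that the optimal rate can be reached efficiently at degree exactly $n$. Nor have we controlled $\hat r$ itself on the few exceptional gaps of Proposition~\ref{prop:between}.

Since Theorem~\ref{thm:det} is deterministic, other noise models require only a bound on $\|\epsilon\|_{(k)}$. Unequal variances are covered by~\eqref{eq:subg} at the price of the largest noise level, and an optimal weighted version remains to be found. Finally, the denoising step uses the ordering of points on a line or circle. Sample points scattered in the complex plane, and functions of several variables, would need a different tractable class in place of the piecewise monotone vectors.

\end{document}
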